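\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\title{A Short Proof of the Network-Wide Gain of Memory-Assisted Source Coding on Erd\H{o}s--R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A router that remembers the past traffic of a server can receive new traffic from it at a cost reduced by a factor $g$. Sardari, Beirami and Fekri studied what a whole network saves when $M$ of its $N$ nodes, chosen at random, have such a memory. For a single source, a fixed $g$, and the Erd\H{o}s--R\'enyi graph with edge probability $c\log N/N$, $c>1$, they found that the saving begins at $M=N^{1/g}$ and gave its asymptotic value. In this paper, we give a short proof of their theorem. A Kraft inequality bounds the traffic from below, and a breadth-first search bounds it from above. No result on random graphs is assumed, not even connectivity. One formula covers every $M$, including the values near the threshold.
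\end{abstract}

\section{Introduction}
\label{sec:intro}
Network traffic is redundant, and nodes that have seen earlier traffic can use it to compress what follows. Sardari, Beirami and Fekri~\cite{SBF} asked how much of this saving survives when it is averaged over all the routes of a network. Their main theorem concerns a single source in an Erd\H{o}s--R\'enyi (ER) graph with $N$ nodes and edge probability $c\log N/N$, $c>1$. It says that $M$ randomly placed memories, each with a fixed compression gain $g$, give no asymptotic gain below the threshold $M=N^{1/g}$, and it gives the gain above the threshold.

The argument in~\cite{SBF} assigns a neighborhood to each memory and counts the nodes in these neighborhoods. It imports the connectivity of the graph, the formula for its average distance, and an upper bound on neighborhood sizes, the last two from~\cite{CL}. It then derives a matching lower bound, shrinks the radius to control overlaps, and applies a second concentration estimate to the union. Along the way, individual distances from the source are replaced by their mean. The journal version~\cite[Thm.~4]{BSF} follows the same plan, and we know of no other proof.

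This paper proves the theorem from two short lemmas, using only the inequalities of Markov, Jensen and Chernoff. The first lemma treats routing costs as codeword lengths and bounds their Kraft sum. The threshold comes out of a single calculation, in which every memory is counted at its true distance from the source. The second lemma grows one neighborhood around the whole set of memories, so there are no overlaps to control. Connectivity and the mean distance from the source are by-products. One phrase of the original statement, that all destinations benefit, needs interpretation. We prove it in the covering sense used in~\cite{SBF}. A strict saving holds for all but a vanishing fraction of the destinations, and we show that exceptions do occur.

Both tools are classical. The passage from a Kraft sum to a mean length is the converse of the source coding theorem~\cite[Ch.~5]{CT}, and Avin, Mondal and Schmid~\cite{AMS} use entropy bounds of this kind for path lengths in networks of bounded degree. The binomial description of the search goes back to Scalia-Tomba~\cite{ST} and Karp~\cite{Karp}. We follow the form given by Janson, {\L}uczak, Turova and Vallier~\cite[Sec.~2]{JLTV}, who also prolong the search artificially and recover generations from a queue. Far sharper estimates of the diameter are known~\cite{RW}, but are not needed. Our contribution is to apply the Kraft sum to the memory-assisted cost and to reduce the theorem to these two tools.

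Sec.~\ref{sec:deployment} recalls the model. Sec.~\ref{sec:gain} states and proves the theorem, and Sec.~\ref{sec:example} gives an example.

\section{Memory-Assisted Source Coding in Networks}
\label{sec:deployment}
We use the model of~\cite{SBF}. The network is an undirected graph on a set $V$ of $N$ nodes, with a source $S\in V$ and a set $\mc{M}\subseteq V$ of $M$ memories. The hop distance is $d(u,v)$, and $d(A,v)=\min_{u\in A}d(u,v)$ for a set $A$.

The source sends one unit of flow to every other node. Without memory, each hop costs $1$. The source may instead encode the flow for a memory $\mu$, which decodes and forwards it. Each hop up to $\mu$ then costs $1/g$, where the constant $g\geq1$ is the memorization gain. The \emph{effective distance} of a node $v$ is the cost of its cheapest route:
\begin{equation}
\label{eq:effective}
\hat d_v=\min\left\{d(S,v),\ \min_{\mu\in\mc{M}}\left(\frac{d(S,\mu)}{g}+d(\mu,v)\right)\right\}.
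\end{equation}
The total flows without and with memory, and the network-wide gain, are
\[
\mc{F}_0=\sum_{v\in V}d(S,v),\qquad
\mc{F}=\sum_{v\in V}\hat d_v,\qquad
\mc{G}(g)=\frac{\mc{F}_0}{\mc{F}}.
\]
The source contributes zero to both sums.

\section{Gain of Memory Deployment on Random Graphs}
\label{sec:gain}
\begin{definition}
In the ER graph $G(N,p)$, each pair of the $N$ nodes is an edge with probability $p$, independently of the other pairs.
\end{definition}

Throughout, $p=c\log N/N$ with $c>1$ fixed, $\log$ is the natural logarithm, and $N$ is large. The source is a fixed node, and $\mc{M}$ is a uniformly random $M$-subset of $V$, independent of the graph.\footnote{If $S$ may not be a memory, the factor $M/N$ in the proof of Lemma~\ref{lem:kraft} becomes $M/(N-1)$, which changes only a constant.} As is customary for random graphs, \emph{almost surely} (a.s.) means with probability tending to $1$ as $N\to\infty$. We write $x\sim y$ for $x=(1+o(1))y$, and set
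\[
L=\frac{\log N}{\log\log N},\qquad
\tau=\min\left\{1,\ \frac1g-\log_N\frac MN\right\}.
\]
Thus $1/g\leq\tau\leq1$ and $N^{1-\tau}=\max\{1,MN^{-1/g}\}$.

\begin{theorem}[cf.~{\cite[Thm.~1]{SBF}}]
\label{thm:main}
Fix $c>1$, $g\geq1$ and $\epsilon>0$. Place $M=M(N)\geq1$ memories uniformly at random in $G(N,c\log N/N)$. Then a.s.
\begin{equation}
\label{eq:main}
\mc{F}_0\sim NL,\qquad \mc{F}\sim\tau NL,\qquad \mc{G}(g)\sim1/\tau.
\end{equation}
Furthermore, the following hold.
\begin{itemize}
\item[(a)] If $M=O(N^{1/g-\epsilon})$, then a.s.\ $\mc{G}(g)\sim1$.
\item[(b)] If $M=\Omega(N^{1/g+\epsilon})$, then a.s.
\[
\mc{G}(g)\sim\frac{g}{1-g\log_N(M/N)},
\]
every destination is within distance $(1-1/g)L$ of a memory, and all but at most $N^{1-\epsilon+o(1)}$ destinations have $\hat d_v<d(S,v)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}[Outline of the proof]
Lemma~\ref{lem:kraft} shows that the mean effective distance is at least $(\tau-o(1))L$. Lemma~\ref{lem:cover} shows that the largest one is at most $(\tau+o(1))L$.
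\end{IEEEproof}

The last two assertions of (b) make precise the statement that all destinations benefit. In~\cite{SBF}, a node is counted as benefiting when it is within distance $(1-1/g)L$ of a memory, and the argument there covers $(1-o(1))N$ nodes. Here all $N$ are covered. The strict inequality $\hat d_v<d(S,v)$, on the other hand, cannot be claimed for every destination. It fails at any neighbor of $S$ that is not a memory, and such a neighbor a.s.\ exists when $M=o(N)$.

We begin with the lower bounds on the flows. Let $q=12Np$, so that $\log_qN\sim L$, and let $q^{-\infty}=0$.

\begin{lemma}
\label{lem:kraft}
Almost surely,
\begin{align}
\sum_{v\in V}q^{-d(u,v)}&\leq2\quad\text{for every }u\in V,\label{eq:kraft}\\
\sum_{v\in V}q^{-\hat d_v}&\leq N^{1-\tau}\log N.\label{eq:kraft-memory}
\end{align}
\end{lemma}

\begin{IEEEproof}
The probability that some node has degree at least $k=\lceil6Np\rceil$ is at most $N\binom Nkp^k\leq N(e/6)^k=o(1)$. We may therefore fix a graph whose degrees are at most $q/2$. At most $(q/2)^r$ nodes are at distance $r$ from $u$, and summing over $r\geq0$ gives~\eqref{eq:kraft}.

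By~\eqref{eq:effective},
\[
q^{-\hat d_v}\leq q^{-d(S,v)}+\sum_{\mu\in\mc{M}}q^{-d(S,\mu)/g}\,q^{-d(\mu,v)}.
\]
Sum over $v$ using~\eqref{eq:kraft}, and average over the placement of the memories. Each node is a memory with probability $M/N$, so
\begin{align*}
\E\sum_{v\in V}q^{-\hat d_v}
&\leq2+\frac{2M}{N}\sum_{u\in V}\bigl(q^{-d(S,u)}\bigr)^{1/g}\\
&\leq2+2M(2/N)^{1/g}\ \leq\ 6N^{1-\tau},
\end{align*}
where the second step uses the concavity of $x^{1/g}$ and~\eqref{eq:kraft} again. By Markov's inequality, \eqref{eq:kraft-memory} fails with probability at most $6/\log N$.
\end{IEEEproof}

Since $q^{-x}$ is convex, \eqref{eq:kraft-memory} gives
\[
q^{-\mc{F}/N}\leq\frac1N\sum_{v\in V}q^{-\hat d_v}\leq N^{-\tau}\log N,
\]
and likewise~\eqref{eq:kraft} gives $q^{-\mc{F}_0/N}\leq2/N$. Taking logarithms, we have a.s.
\begin{equation}
\label{eq:lower}
\mc{F}_0\geq(1-o(1))NL,\qquad \mc{F}\geq(\tau-o(1))NL.
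\end{equation}

For the upper bounds we need the usual Chernoff bound.

\begin{proposition}[{\cite[Thm.~4.5]{MU}}]
\label{prop:chernoff}
If $Y$ is a sum of independent $\{0,1\}$-valued random variables and $0<\eta<1$, then
\[
\Prob\bigl[Y\leq(1-\eta)\E Y\bigr]\leq e^{-\eta^2\E Y/2}.
\]
\end{proposition}

\begin{lemma}
\label{lem:cover}
Let $A\subseteq V$ be a nonempty set of prescribed size, chosen independently of the graph. Then a.s.
\[
\max_{v\in V}d(A,v)\leq\left(\log_N\frac{N}{|A|}+o(1)\right)L.
\]
\end{lemma}

\begin{IEEEproof}
Condition on $A$, mark its nodes, and put them in a first-in, first-out queue. At each step, remove the first node of the queue, test it for an edge to every unmarked node, and mark and append the neighbors found. No pair is tested twice, so each step marks each unmarked node independently with probability $p$. Once the queue is empty, continue the steps artificially, marking nodes by independent coin tosses with the same probability.

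Let $Y_k$ be the number of marked nodes after $k$ steps, and let $b_r$ be the number of nodes within distance $r$ of $A$. The first $b_r$ steps remove exactly these nodes from the queue, and none of these steps is artificial. Hence
\begin{equation}
\label{eq:recursion}
b_0=|A|,\qquad b_{r+1}=Y_{b_r}.
\end{equation}

After $k$ steps, the nodes outside $A$ are unmarked independently, each with probability $(1-p)^k\leq e^{-pk}\leq1/(1+pk)$. So $Y_k$ is a sum of independent indicators, and $\E Y_k\geq Npk/(1+pk)$. Fix $\eta>0$ such that $\theta=1-2\eta$ exceeds $1/c$, and put $\lambda=\eta Np$ and $m_k=\min\{\lambda k,\theta N\}$. For $k\geq1$,
\[
\frac{m_k}{\E Y_k}\leq\frac{m_k}{N}+\frac{m_k}{Npk}\leq\theta+\eta=1-\eta.
\]
Proposition~\ref{prop:chernoff} gives $\Prob[Y_k<m_k]\leq e^{-\eta^2m_k/2}$. As $\lambda\to\infty$,
\[
\sum_{k=1}^N\Prob[Y_k<m_k]\leq\sum_{k\geq1}e^{-\eta^2\lambda k/2}+Ne^{-\eta^2\theta N/2}=o(1).
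\]
Also, $\Prob[Y_{\lceil\theta N\rceil}<N]\leq Ne^{-p\theta N}=N^{1-c\theta}=o(1)$.

Thus a.s.\ $Y_k\geq m_k$ for all $1\leq k\leq N$, and $Y_k=N$ for all $k\geq\theta N$. Induction on~\eqref{eq:recursion} now gives $b_r\geq\min\{\lambda^r|A|,\theta N\}$. For $r=\lceil\log_\lambda(N/|A|)\rceil$ we get $b_r\geq\theta N$, and so $b_{r+1}=N$. The lemma follows because $\log_\lambda N\sim L$.
\end{IEEEproof}

Apply Lemma~\ref{lem:cover} to $A=\{S\}$ and to $A=\mc{M}$. Almost surely, every node $v$ satisfies
\begin{align}
d(S,v)&\leq(1+o(1))L,\label{eq:source}\\
d(\mc{M},v)&\leq\bigl(\log_N(N/M)+o(1)\bigr)L.\label{eq:memory}
\end{align}
The bound~\eqref{eq:source} holds at the memories too. Routing to $v$ either directly or through its nearest memory therefore gives
\begin{equation}
\label{eq:upper}
\hat d_v\leq(\tau+o(1))L\quad\text{for every }v\in V.
\end{equation}
Summing~\eqref{eq:source} and~\eqref{eq:upper} over $v$ and comparing with~\eqref{eq:lower} proves~\eqref{eq:main}.

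\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
For large $N$ we have $M\leq N^{1/g}$, so $\tau=1$ in~\eqref{eq:main}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Here $\log_N(N/M)\leq1-1/g-\epsilon+o(1)$, so~\eqref{eq:memory} puts every node within distance $(1-1/g)L$ of a memory. For the same reason,
\[
\tau=1/g-\log_N(M/N)\leq1-\epsilon+o(1),
\]
and~\eqref{eq:main} gives the formula for $\mc{G}(g)$. Finally, by~\eqref{eq:upper}, a node with $\hat d_v=d(S,v)$ contributes at least $N^{-\tau-o(1)}$ to the sum~\eqref{eq:kraft} for $u=S$. There are therefore at most $N^{\tau+o(1)}\leq N^{1-\epsilon+o(1)}$ such nodes.
\end{IEEEproof}

\section{Numerical Example}
\label{sec:example}
Take $g=1.25$, the value used in the simulations of~\cite{SBF}, and let $M=\lceil N^\alpha\rceil$ with $0\leq\alpha\leq1$. By~\eqref{eq:main}, the gain tends in probability to $1$ for $\alpha\leq0.8$, which includes the threshold itself. For $\alpha>0.8$ it tends to $1/(1.8-\alpha)$, which equals $10/9$ at $\alpha=0.9$ and reaches $g$ at $\alpha=1$. Since $\log q$ and $\log\lambda$ are both $\log\log N+O(1)$, the proof shows that the gain is a.s.\ within $O(1/\log\log N)$ of these limits.

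\begin{thebibliography}{10}

\bibitem{SBF}
M.~Sardari, A.~Beirami, and F.~Fekri, ``On the network-wide gain of memory-assisted source coding,'' in \emph{Proc. IEEE Information Theory Workshop}, 2011, arXiv:1108.4152.

\bibitem{CL}
F.~Chung and L.~Lu, \emph{Complex Graphs and Networks}. American Mathematical Society, 2006.

\bibitem{BSF}
A.~Beirami, M.~Sardari, and F.~Fekri, ``Packet-level network compression: Realization and scaling of the network-wide benefits,'' \emph{IEEE/ACM Trans. Netw.}, vol.~24, 2016, arXiv:1411.6359.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{AMS}
C.~Avin, K.~Mondal, and S.~Schmid, ``Demand-aware network designs of bounded degree,'' 2017, arXiv:1705.06024.

\bibitem{ST}
G.~Scalia-Tomba, ``Asymptotic final-size distribution for some chain-binomial processes,'' \emph{Adv. Appl. Probab.}, vol.~17, pp. 477--495, 1985.

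\bibitem{Karp}
R.~M. Karp, ``The transitive closure of a random digraph,'' \emph{Random Struct. Algorithms}, vol.~1, no.~1, pp. 73--93, 1990.

\bibitem{JLTV}
S.~Janson, T.~{\L}uczak, T.~Turova, and T.~Vallier, ``Bootstrap percolation on the random graph $G_{n,p}$,'' \emph{Ann. Appl. Probab.}, vol.~22, no.~5, pp. 1989--2047, 2012.

\bibitem{RW}
O.~Riordan and N.~Wormald, ``The diameter of sparse random graphs,'' \emph{Combin. Probab. Comput.}, vol.~19, 2010, arXiv:0808.4067.

\bibitem{MU}
M.~Mitzenmacher and E.~Upfal, \emph{Probability and Computing}. Cambridge University Press, 2005.

\end{thebibliography}
\end{document}
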